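# A time-uniform Fuk–Nagaev inequality for suprema of unbounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_k$ be the supremum of the empirical process built on the first $k$ terms of an i.i.d. sequence. When the envelope has a weak moment of order $\ell>2$, we show that Marchina's Fuk–Nagaev bound for $Z_n-\mathbb E Z_n$ holds simultaneously for all the $Z_k-\mathbb EZ_k$, $k\le n$, and for either tail, once a term free of the confidence level is added. This term involves the Gaussian width of the subsets of the class of a given cardinality, and we show that this width cannot be avoided in general. For square integrable envelopes, we obtain an upper law of the iterated logarithm for $Z_n-\mathbb EZ_n$ as soon as the expected uniform deviation is at most $\sqrt n$ times a power of $\log n$. Under power-type conditions on the envelope and on this expectation, we find the exact worst-case almost sure order of $Z_n-\mathbb EZ_n$.

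## 1 Introduction

Let $X_1,X_2,\dots$ be independent random variables with common law $P$ on a measurable space $\mathcal X$. Let $\mathcal F$ be a countable class of integrable functions with $\sup_f Pf<\infty$. Write $\bar f:=f-Pf$ and $S_k(f):=f(X_1)+\dots+f(X_k)$. We assume throughout that
$$|\bar f|\le\Phi\ \text{ for all } f\in\mathcal F,\qquad P\Phi^2<\infty. \tag{1.1}$$
Set
$$Z_k:=\sup_{f\in\mathcal F}S_k(f),\qquad m_k:=\mathbb EZ_k,\qquad \sigma^2:=\sup_{f\in\mathcal F}P\bar f^2,\qquad E_k:=\frac1k\,\mathbb E\sup_{f\in\mathcal F}S_k(\bar f).$$
Our aim is to control the whole path $(Z_k-m_k)_{k\le n}$ in terms of the wimpy variance $\sigma^2$.

At a fixed time, bounded classes are covered by Talagrand's inequality and its refinements; see [3, Chapter 12]. For unbounded classes, Adamczak [1] and Lederer and van de Geer [6] bound the deviations above $(1+\eta)m_n$. The result closest to ours is the following one, in which the centering is exact. The term $V_n$, the weak norm $\Lambda_\ell^+$ and the integrated quantile $\tilde Q$ are defined in Section 2.

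**Theorem 1.1** (Marchina [9], Theorem 3.3). *Assume that $Pf=0$ on $\mathcal F$ and that $\Phi(X_1)$ has a weak moment of order $\ell>2$. Let $\mu_\ell:=2+\max(4/3,\ell/3)$. Then, for $u\in\,]0,1[$,*
$$\tilde Q_{Z_n-m_n}(u)\le(\sigma\sqrt n+\sqrt{V_n})\sqrt{2\log(1/u)}+3\mu_\ell\, n^{1/\ell}\Lambda_\ell^+(\Phi(X_1))\,u^{-1/\ell}.$$

The published version [10] also treats non-centered classes and left deviations. A union bound over $k\le n$ in Theorem 1.1 replaces $\log(1/u)$ by $\log(n/u)$ and $n^{1/\ell}$ by $n^{2/\ell}$. Doob's inequality avoids these losses, but it compares every $Z_k$ with the terminal mean, as in the next result.

**Theorem 1.2** (Einmahl and Li [5], Theorem 4, i.i.d. case). *Let $Z_k=\|X_1+\dots+X_k\|$, where the $X_i$ are centered vectors of a separable Banach space with a moment of order $\ell>2$. For $0<\eta\le1$ and $\delta,t>0$,*
$$\mathbb P\Big(\max_{k\le n}Z_k\ge(1+\eta)m_n+t\Big)\le\exp\Big(-\frac{t^2}{(2+\delta)n\sigma^2}\Big)+C(\eta,\delta,\ell)\,\frac{n\,\mathbb E\|X_1\|^\ell}{t^\ell}.$$

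Similarly, the time-uniform bounds of Manole and Ramdas [8] concern the distance to the population value, and so they include the bias. When $nE_n$ is much larger than $\sqrt n$, such bounds do not describe the fluctuations of $Z_k$ around $m_k$.

We prove that, under the same moment assumption, the right-hand side of Theorem 1.1 bounds $\max_{k\le n}(Z_k-m_k)$ with probability $1-u$, after the addition of a term which does not depend on $u$. The same is true of $\max_{k\le n}(m_k-Z_k)$. The class need not be centered, and $3\mu_\ell$ is replaced by the smaller constant $7+2\ell/3$. The additional term carries a universal constant that we do not compute. It vanishes when the time window is a single point, so that Theorem 1.1 is a special case.

The additional term adapts to the class through a Gaussian width. Under the weak moment assumption, it is $o(\sqrt{n\log n})$ for every Glivenko–Cantelli class. If moreover $\mathbb E\sup_f|S_n(\bar f)|=O(n^\alpha)$ with $1/2<\alpha<1$, it is $O(\sqrt n(\log n)^\beta)$, where
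$$\beta:=\frac{(2\alpha-1)(\ell-1)}{2(\alpha\ell-1)}\in\,]0,1/2[. \tag{1.2}$$
We show that this exponent is optimal for every such pair $(\alpha,\ell)$, including for the almost sure behaviour of one fixed class.

The proof starts from the martingale decomposition of [9] and uses integrated quantiles as in Pinelis [12] and Rio [14]. We dominate the path by finitely many martingales, and merge their linear parts into a single martingale by running exponential weights along a chaining tree. Such trees of forecasters were introduced by Cesa-Bianchi and Lugosi [4]. The derivation of martingale tail bounds from regret inequalities is developed by Rakhlin and Sridharan [13].

Section 2 contains the notation and the classical tools. In Section 3 we state and prove the inequalities and discuss their optimality. Section 4 deals with almost sure bounds and power-type tails.

## 2 Definitions and notations

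The letter $C$ denotes a universal constant which may change from line to line. We set $\Phi_i:=\Phi(X_i)$ and write $\mathbb E_k$ for the conditional expectation given $X_1,\dots,X_k$. The words adapted, predictable and stopping time refer to this filtration.

**Definition 2.1.** For an integrable random variable $U$, let $Q_U$ be the càdlàg inverse of $t\mapsto\mathbb P(U>t)$. Set
$$\tilde Q_U(u):=\frac1u\int_0^uQ_U(s)\,ds,\qquad \Lambda^+_\ell(U):=\sup_{t>0}\,t\,\mathbb P(U>t)^{1/\ell}.$$

The following properties are standard; see [12].

**Proposition 2.2.** *Let $u\in\,]0,1]$.*

1. *$\mathbb P(U>\tilde Q_U(u))\le u$, and $\tilde Q_U(1)=\mathbb EU$.*
2. *The map $U\mapsto\tilde Q_U(u)$ is nondecreasing, subadditive and continuous on $\mathbb L^1$.*
3. *$\tilde Q_U(u)\le\lambda^{-1}\log(\mathbb Ee^{\lambda U}/u)$ for $\lambda>0$, and $\tilde Q_U(u)\le\mathbb EU/u$ if $U\ge0$.*

**Notation 2.3.** Let
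$$w_k:=\inf_{t\ge0}\big\{2tE_k+4P[\Phi(\Phi-t)_+]\big\},\qquad V_n:=\sum_{k=1}^nw_k,\qquad s_n:=\sigma\sqrt n+\sqrt{V_n}.$$

This definition comes from the inequality
$$r^2\le2\Phi r\le2tr+4\Phi(\Phi-t)_+\qquad(0\le r\le2\Phi,\ t\ge0). \tag{2.1}$$
It gives the same $V_n$ as in [9], where the $k$th term is $4\int_0^{q}Q_\Phi^2$, with $q$ defined by $2\int_0^qQ_\Phi=E_k$. Indeed, (2.1) shows that this number is at most $w_k$, and $t=Q_\Phi(q)$ gives equality (let $t\to\infty$ if $q=0$). Note that $V_n=o(n)$ when $E_n\to0$.

**Definition 2.4.** Let $G$ be the centered Gaussian process on $\mathcal F$ with covariance $P(\bar f\bar g)$, and let $d(f,g):=\|\bar f-\bar g\|_{\mathbb L^2(P)}$. For an integer $K\ge1$, set
$$\omega_K=\omega_K(\mathcal F):=\sup\Big\{\mathbb E\max_{f\in T}G(f):\ T\subset\mathcal F,\ 1\le|T|\le K\Big\}.$$

One has $\omega_1=0$ and $\omega_K\le\sigma\sqrt{2\log K}$. We shall use three classical results: Sudakov's minoration, Talagrand's majorizing measure theorem (see [15, Chapter 2] for both), and Talagrand's minoration for Bernoulli processes (see [2, Section 2]).

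**Theorem 2.5.** *Let $T\subset\mathcal F$ be finite.*

1. *If the points of $T$ are at mutual distances at least $\delta$, then $\delta\sqrt{\log|T|}\le C\,\mathbb E\max_TG$.*
2. *There are nested partitions $(\mathcal P_q)_{q\ge0}$ of $T$, with $\mathcal P_0=\{T\}$ and $|\mathcal P_q|\le2^{2^q}$, such that $\sum_q2^{q/2}\operatorname{diam}A_q(t)\le C\,\mathbb E\max_TG$ for all $t\in T$. Here $A_q(t)$ is the cell of $\mathcal P_q$ containing $t$.*
3. *Let $z^1,\dots,z^N\in[-y,y]^k$ be at mutual Euclidean distances at least $a$, and let $(\varepsilon_i)$ be independent symmetric signs. Then $\min(a\sqrt{\log N},a^2/y)\le C\,\mathbb E\max_p\sum_i\varepsilon_iz_i^p$.*

## 3 Statement of results

Fix integers $1\le j\le n$ and $K\ge1$, and a sign $\varsigma\in\{-1,1\}$. Define
$$D_{j,n}:=\sum_{j<k\le n}E_k,\qquad \Pi=\Pi_{j,n}(K):=\frac{D_{j,n}}K+\sqrt n\,\omega_K+\sqrt{V_n\log K}.$$
The integer $K$ is a free parameter. For $y>0$, let $J_k(y):=\sum_{i\le k}(\Phi_i-y)_+$. Our first inequality requires only (1.1).

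**Theorem 3.1.** *For any $y>0$ and $u\in\,]0,1[$, with probability at least $1-u$,*
$$\max_{j\le k\le n}\varsigma(Z_k-m_k)\le s_n\sqrt{2\log(1/u)}+\tfrac32\,y\log(1/u)+J_n(y)+3\,\mathbb EJ_n(y)+C(\Pi+y\log K).$$

The next theorem is our main result. In it, $m_\nu$ is the value at $\nu$ of the deterministic sequence $(m_k)$.

**Theorem 3.2.** *Let $\ell>2$ and assume that $B_n:=n^{1/\ell}\Lambda_\ell^+(\Phi_1)$ is finite. For $u\in\,]0,1[$, set*
$$x(u):=s_n\sqrt{2\log(1/u)}+\Big(7+\frac{2\ell}3\Big)B_nu^{-1/\ell}+C\big(\Pi+B_n(\log K)^{1-1/\ell}\big).$$
*Then, for every stopping time $\nu$ with values in $\{j,\dots,n\}$,*
$$\tilde Q_{\varsigma(Z_\nu-m_\nu)}(u)\le x(u). \tag{a}$$
*Consequently,*
$$\mathbb P\Big(\max_{j\le k\le n}\varsigma(Z_k-m_k)>x(u)\Big)\le u. \tag{b}$$

**Remark 3.3.** For $j=n$ and $K=1$, the last term of $x(u)$ is zero. Since $7+2\ell/3<6+\max(4,\ell)=3\mu_\ell$, (a) then improves Theorem 1.1. For $j=1$ and $K=n$, one has $D_{1,n}/K\le P\Phi$. Hence $\Pi=O(\sqrt n)$ whenever $\mathbb E\sup_{\mathcal F}G<\infty$ and $V_n=O(n/\log n)$.

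Since $u^{1/\ell}\sqrt{2\log(1/u)}\le\sqrt{\ell/e}$, (b) immediately gives a weak moment inequality.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2,*
$$\Lambda_\ell^+\Big(\max_{j\le k\le n}\varsigma(Z_k-m_k)\Big)\le\sqrt{\ell/e}\;s_n+\Big(7+\frac{2\ell}3\Big)B_n+C\big(\Pi+B_n(\log K)^{1-1/\ell}\big).$$

### 3.1 Optimality of the Gaussian width

After a small perturbation of a finite class, the path $(Z_k-m_k)$ visits in turn all the coordinates of the empirical process. Below, the sample space is enlarged by an independent coordinate, and functions on $\mathcal X$ are viewed as functions on the enlarged space.

**Proposition 3.5.** *Let $N\ge2$ and $\sigma_0>0$, and let $g_1,\dots,g_N$ satisfy $Pg_p=0$ and $Pg_p^2\le\sigma_0^2$. Let $n\ge N^3$ and $H\ge6N^6\sigma_0\sqrt n$. There exist times $t_1,\dots,t_N\in[n/2,n]$ and a finite centered class $\mathcal F$, each element of which is within uniform distance $2H/n$ of some $g_p$, such that*
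$$\mathbb E\max_p\big|Z_{t_p}-m_{t_p}-S_n(g_p)\big|\le5\sigma_0\sqrt{n/N} \tag{3.1}$$
*and, for all $k\ge1$,*
$$\mathbb E\max_{f\in\mathcal F}|S_k(f)|\le\mathbb E\max_p|S_k(g_p)|+\frac{2H}n\min(k,\sqrt{nk}). \tag{3.2}$$

**Corollary 3.6.** *Let $\mathcal G$ be any centered class satisfying (1.1), with wimpy variance $\sigma^2>0$. Let $N\ge2$ and $K=N^6$. There are finite centered classes $\mathcal F_n$, whose elements are within uniform distance $O(n^{-1/2})$ of $\mathcal G$, for which, for both signs,*
$$\limsup_n\frac{\Pi_{1,n}(K)}{\sqrt n}\le\omega_N(\mathcal G)+13\sigma,\qquad \liminf_n\frac{\mathbb E\max_{k\le n}\varsigma(Z_k-m_k)}{\sqrt n}\ge\omega_N(\mathcal G)-5\sigma.$$

Thus $\Pi$ is attained near any centered class, up to an additive multiple of $\sigma\sqrt n$. We make no optimality claim for the terms $\sqrt{V_n\log K}$ and $B_n(\log K)^{1-1/\ell}$.

### 3.2 Proofs of the main results

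We first suppose that $\mathcal F$ is finite. For a nonempty $\mathcal G\subset\mathcal F$, a *$\mathcal G$-martingale* is a process
$$M_k=\sum_{i\le k}(h_i-\mathbb E_{i-1}h_i),\quad k\le n,\qquad h_i=g_i(X_i)+r_i,$$
where $g_i$ is a convex combination of $\{\bar f:f\in\mathcal G\}$ with predictable coefficients, $(r_i)$ is adapted, and
$$|h_i|\le\Phi_i,\qquad 0\le r_i\le2\Phi_i,\qquad \sum_{i\le n}\mathbb E_{i-1}r_i^2\le V_n.$$
The first lemma is the decomposition of [9], with shifts added.

**Lemma 3.7.** *Let $b\le n$ and $Y=\max_{f\in\mathcal G}(c_f+S_b(\bar f))$, where the $c_f$ are real numbers. Let $\tau$ be the first maximizer in a fixed enumeration of $\mathcal G$. Then*
$$M_k:=\mathbb E_kY-\mathbb EY+\sum_{b<i\le k}\bar\tau(X_i)$$
*is a $\mathcal G$-martingale. Moreover, if $Y^{(i)}$ is the maximum computed without $X_i$, then $0\le\mathbb E[Y-Y^{(1)}]\le E_b$.*

*Proof.* For $i>b$, take $g_i=\bar\tau$ and $r_i=0$. Let $i\le b$, and let $\tau_i$ be the first maximizer in $Y^{(i)}$. Then
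$$\bar\tau_i(X_i)\le Y-Y^{(i)}\le\bar\tau(X_i). \tag{3.3}$$
Set $h_i:=\mathbb E_i[Y-Y^{(i)}]$. As $\mathbb E_iY^{(i)}=\mathbb E_{i-1}Y^{(i)}$, we have $M_i-M_{i-1}=h_i-\mathbb E_{i-1}h_i$. Since $\tau_i$ does not depend on $X_i$, we have $\mathbb E_i\bar\tau_i(X_i)=g_i(X_i)$ with $g_i:=\sum_f\mathbb E_{i-1}[\mathbf 1_{\tau_i=f}]\,\bar f$. By (3.3), $|h_i|\le\Phi_i$ and $r_i:=h_i-g_i(X_i)\in[0,2\Phi_i]$.

Now $Pg_i=0$, and $\tau$ is a symmetric function of $X_1,\dots,X_b$. Hence
$$\mathbb E_{i-1}r_i=\mathbb E_{i-1}h_i\le\mathbb E_{i-1}\bar\tau(X_i)=\frac{\mathbb E_{i-1}[\bar\tau(X_i)+\dots+\bar\tau(X_b)]}{b-i+1}\le E_{b-i+1}.$$
The case $i=1$ is the last assertion. Finally, (2.1) gives $\mathbb E_{i-1}r_i^2\le w_{b-i+1}$. ∎

One such martingale controls a whole interval of time. Write $Z_k^{\mathcal G}:=\max_{f\in\mathcal G}S_k(f)$.

**Lemma 3.8.** *For $1\le a\le b\le n$, there is a $\mathcal G$-martingale $M$ such that*
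$$\varsigma(Z_k^{\mathcal G}-\mathbb EZ_k^{\mathcal G})\le\varsigma M_k+2D_{a,b}\qquad\text{for all }k\in[a,b].$$

*Proof.* Subtracting a constant from all the functions, we may assume that $\max_{\mathcal G}Pf=0$. For $s\ge0$, put
$$Y_{k,s}:=\max_{f\in\mathcal G}\big(S_k(\bar f)+sPf\big),\qquad\varphi(k,s):=\mathbb EY_{k,s},$$
so that $Z_k^{\mathcal G}=Y_{k,k}$. By Lemma 3.7, $0\le\varphi(k,s)-\varphi(k-1,s)\le E_k$.

In the variable $s$, the function $\varphi$ is nonnegative, nonincreasing and convex. Also, $kE_k$ is nondecreasing by Jensen's inequality. Thus, for integers $s>a$,
$$\varphi(a,s-1)-\varphi(a,s)\le\varphi(a,0)/s\le aE_a/s\le E_s.$$
It follows that, for $k\in[a,b]$,
$$\varphi(a,b)\le\varphi(k,k)\le\varphi(b,a)\le\varphi(a,b)+2D_{a,b}. \tag{3.4}$$

If $\varsigma=1$, let $M$ be the martingale of Lemma 3.7 for $Y_{b,a}$. Then $Y_{k,k}\le Y_{k,a}\le\mathbb E_kY_{b,a}=\varphi(b,a)+M_k$.

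If $\varsigma=-1$, let $M$ be the martingale of Lemma 3.7 for $Y_{a,b}$. Evaluating at the maximizer of $Y_{a,b}$ gives $Y_{k,k}\ge Y_{k,b}\ge\varphi(a,b)+M_k$.

In both cases (3.4) concludes the proof. ∎

We also need a standard form of Bernstein's inequality.

**Lemma 3.9.** *For $p\le N$, let $(a_i^p)_{i\le n}$ be adapted, with $|a_i^p|\le c$ and $\sum_i\mathbb E_{i-1}(a_i^p)^2\le v$. Let $\nu\le n$ be a stopping time and $U:=\max_p\sum_{i\le\nu}(a_i^p-\mathbb E_{i-1}a_i^p)$. Then*
$$\tilde Q_U(u)\le\sqrt{2v\log(N/u)}+(c/3)\log(N/u).$$

*Proof.* For $0<\lambda<3/c$, let $\psi:=\lambda^2/(2-2\lambda c/3)$. We have $e^{\lambda a}\le1+\lambda a+\psi a^2$ for $|a|\le c$. Therefore $\exp\sum_{i\le k}[\lambda(a_i^p-\mathbb E_{i-1}a_i^p)-\psi\,\mathbb E_{i-1}(a_i^p)^2]$ is a supermartingale, and $\mathbb Ee^{\lambda U}\le Ne^{\psi v}$. Apply Proposition 2.2(3) with $1/\lambda=c/3+s$ and minimize over $s>0$. ∎

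The main step is the following.

**Proposition 3.10.** *There is a partition $(\mathcal F_t)_{t\in T}$ of $\mathcal F$ into at most $K$ nonempty classes with the following property. Let $W_k^\varsigma:=\max_t\varsigma(Z_k^{\mathcal F_t}-\mathbb EZ_k^{\mathcal F_t})$. For both signs, all $y>0$, all $u\in\,]0,1]$ and all stopping times $\nu$ with values in $\{j,\dots,n\}$,*
$$\tilde Q_{W_\nu^\varsigma-J_\nu(y)}(u)\le s_n\sqrt{2\log(1/u)}+\tfrac32\,y\log(1/u)+\mathbb EJ_n(y)+C(\Pi+y\log K).$$

*Proof.* **Step 1: partition of the class and of time.** Starting from any element of $\mathcal F$, repeatedly add a point which is farthest, for $d$, from those already chosen. Stop when there are $K$ points or when the largest distance is zero. Call $T$ the resulting set, and let $\delta:=\max_fd(f,T)$. If $\delta>0$, then $T$ consists of $K$ points at mutual distances at least $\delta$. In all cases, Theorem 2.5(1) gives
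$$\delta\sqrt{\log K}\le C\omega_K. \tag{3.5}$$
The classes $\mathcal F_t$ are obtained by assigning each $f$ to a nearest point $t\in T$.

Cut $[0,D_{j,n}]$ into $K$ equal parts and take their preimages under the nondecreasing map $k\mapsto D_{j,k}$. This splits $\{j,\dots,n\}$ into at most $K$ intervals $I=[a,b]$ with $D_{a,b}\le D_{j,n}/K$. Call *leaf* a pair $p=(t,I)$; there are at most $K^2$ leaves. Lemma 3.8 provides an $\mathcal F_t$-martingale $M^p$ for each leaf, with components $h_i^p,g_i^p,r_i^p$, and
$$W_k^\varsigma\le2D_{j,n}/K+\max_p\varsigma M_k^p\qquad(j\le k\le n). \tag{3.6}$$

**Step 2: a common truncation.** Let $\chi_i:=\min(1,y/\Phi_i)$, and set
$$x_i^p:=\varsigma\big(\chi_ig_i^p(X_i)-\mathbb E_{i-1}[\chi_ig_i^p(X_i)]\big),\qquad R_k^p:=\varsigma\sum_{i\le k}\big(\chi_ir_i^p-\mathbb E_{i-1}[\chi_ir_i^p]\big). \tag{3.7}$$
Since $|(1-\chi_i)h_i^p|\le(\Phi_i-y)_+$ for every $p$,
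$$\varsigma M_k^p\le\sum_{i\le k}x_i^p+R_k^p+J_k(y)+\mathbb EJ_n(y). \tag{3.8}$$
Lemma 3.9 with $c=2y$ yields
$$\tilde Q_{\max_pR_\nu^p}(u)\le\sqrt{2V_n\log(K^2/u)}+\tfrac23\,y\log(K^2/u). \tag{3.9}$$
If $K=1$, there is only one leaf, and Lemma 3.9 applied to $\sum_ix_i^p$, with $c=y$ and $v=n\sigma^2$, ends the proof. From now on, $K\ge2$.

**Step 3: the tree.** Take the partitions of $T$ given by Theorem 2.5(2). Let $q^*$ be the least integer $q\ge0$ with $2^{2^q}\ge K$, so that $2^{q^*}\le3\log K$. The nodes of level $q\le q^*$ are the cells of $\mathcal P_q$, linked by inclusion, and the leaf $(t,I)$ is a child of $A_{q^*}(t)$. A node of level $q$ has at most $2^{2^{q+1}}$ children. For a node $A$ of level $q$, define
$$d_A:=\operatorname{diam}A+2\delta,\qquad \frac1{\theta_A}:=\sqrt n\,d_A\,2^{-q/2}+32\,y\,2^{(q^*-q)/2}.$$
Write $A\prec p$ when $A$ is an ancestor of the leaf $p$. By Theorem 2.5(2) and (3.5), $\sum_{A\prec p}2^{q/2}d_A\le C\omega_K$. Summing geometric series, we get
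$$\sum_{A\prec p}\theta_A\le\frac1{8y},\qquad n\sum_{A\prec p}\theta_Ad_A^2\le C\sqrt n\,\omega_K,\qquad\sum_{A\prec p}\frac{2^{q+1}}{\theta_A}\le C(\sqrt n\,\omega_K+y\log K). \tag{3.10}$$

**Step 4: exponential weights.** Going from the leaves to the root, define
$$x_i^A:=\sum_{A'}\pi_i^{A'}x_i^{A'},\qquad v_i^A:=\sum_{A'}\pi_i^{A'}(x_i^{A'}-x_i^A)^2.$$
Here $A'$ runs over the children of $A$, and $(\pi_i^{A'})$ is the probability vector proportional to $\exp(\theta_A\sum_{l<i}x_l^{A'})$.

These weights are predictable. By induction, $x_i^A$ has the form (3.7) for a predictable convex combination $g_i^A$ of the functions $\bar f$, $f\in\bigcup_{t\in A}\mathcal F_t$. The convex hull of these functions has diameter at most $d_A$ in $\mathbb L^2(P)$. Consequently,
$$|x_i^A|\le2y,\qquad v_i^A\le4y^2,\qquad\mathbb E_{i-1}v_i^A\le d_A^2. \tag{3.11}$$

Let $\Sigma_k:=\sum_{A'}\exp(\theta_A\sum_{i\le k}(x_i^{A'}-x_i^A))$. As $4y\theta_A\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
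$$\Sigma_i/\Sigma_{i-1}=\sum_{A'}\pi_i^{A'}e^{\theta_A(x_i^{A'}-x_i^A)}\le1+\theta_A^2v_i^A.$$
Since $\log\Sigma_0\le2^{q+1}$, for every child $A'$ and every $k\le n$,
$$\sum_{i\le k}(x_i^{A'}-x_i^A)\le\frac{2^{q+1}}{\theta_A}+\theta_A\sum_{i\le n}v_i^A.$$
Add these inequalities along the branch from a leaf to the root $o$. With $\rho_i^p:=\sum_{A\prec p}\theta_Av_i^A$ and $\Gamma:=\max_p\sum_{i\le n}\rho_i^p$, we obtain from (3.10)
$$\max_p\sum_{i\le k}x_i^p\le\sum_{i\le k}x_i^o+\Gamma+C(\sqrt n\,\omega_K+y\log K). \tag{3.12}$$

**Step 5: conclusion.** By convexity, $P(g_i^o)^2\le\sigma^2$. Lemma 3.9, applied to a single martingale, gives
$$\tilde Q_{\sum_{i\le\nu}x_i^o}(u)\le\sigma\sqrt{2n\log(1/u)}+\tfrac13\,y\log(1/u). \tag{3.13}$$
By (3.10) and (3.11), $0\le\rho_i^p\le y/2$ and $\sum_i\mathbb E_{i-1}\rho_i^p\le C\sqrt n\,\omega_K$. Since $e^z\le1+2z$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{2\Gamma/y}\le K^2\exp(C\sqrt n\,\omega_K/y)$. Hence
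$$\tilde Q_\Gamma(u)\le\tfrac12\,y\log(K^2/u)+C\sqrt n\,\omega_K. \tag{3.14}$$
Now evaluate (3.6), (3.8) and (3.12) at $k=\nu$. The subadditivity of $\tilde Q$, together with (3.9), (3.13) and (3.14), proves the claim. The coefficient of $y\log(1/u)$ is $\frac23+\frac13+\frac12=\frac32$. ∎

*Proof of Theorem 3.1.* Let $a_k:=\max_t\mathbb EZ_k^{\mathcal F_t}$. Then $a_k\le m_k$ and $-W_k^-\le Z_k-a_k\le W_k^+$. Therefore
$$Z_k-m_k\le W_k^+,\qquad m_k-Z_k\le W_k^-+\mathbb EW_k^+. \tag{3.15}$$
Proposition 3.10 with $u=1$ and $\nu=k$ gives
$$\mathbb EW_k^+\le2\,\mathbb EJ_n(y)+C(\Pi+y\log K). \tag{3.16}$$
Put $U_k:=\varsigma(Z_k-m_k)-J_k(y)$. For every stopping time $\nu$ with values in $\{j,\dots,n\}$, we get
$$\tilde Q_{U_\nu}(u)\le x:=s_n\sqrt{2\log(1/u)}+\tfrac32y\log(1/u)+3\,\mathbb EJ_n(y)+C(\Pi+y\log K).$$

This bound extends to countable classes. Indeed, along finite subclasses increasing to $\mathcal F$, the suprema converge in $\mathbb L^1$, while $\sigma$, $E_k$, $V_n$ and $\omega_K$ do not exceed their values for $\mathcal F$.

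Finally, let $\nu$ be the first $k\in[j,n]$ with $U_k>x$, and $\nu=n$ if there is none. Then $\mathbb P(\max_kU_k>x)=\mathbb P(U_\nu>x)\le u$. Since $J_k\le J_n$, the theorem follows. ∎

*Proof of Theorem 3.2.* As above, it is enough to prove (a) for a finite class. By homogeneity we assume that $B_n=1$, so that $n\mathbb P(\Phi_1>t)\le t^{-\ell}$ and $\mathbb EJ_n(t)\le t^{1-\ell}/(\ell-1)$. Let
$$L:=\log(K/u),\qquad y:=L^{-1/\ell},\qquad z:=u^{-1/\ell}.$$
We claim that
$$\tilde Q_{J_n(y)}(u)\le5z+\frac2{\ell-1}L^{1-1/\ell}. \tag{3.17}$$
First, $\tilde Q_{J_n(z)}(u)\le\mathbb EJ_n(z)/u\le z$, which settles the case $y\ge z$.

If $y<z$, write $J_n(y)=J_n(z)+J'$ with $J':=\sum_{i\le n}(\min(\Phi_i,z)-y)_+$. Define $\lambda$ by $\lambda(z-y)=\frac{\ell-1}2\log(z/y)$. By concavity of the logarithm, $e^{\lambda(t-y)}\le(t/y)^{(\ell-1)/2}$ on $[y,z]$. Thus
$$\frac1\lambda\log\mathbb Ee^{\lambda J'}\le\int_y^ze^{\lambda(t-y)}t^{-\ell}\,dt\le\frac{2y^{1-\ell}}{\ell-1}.$$
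Moreover,
$$\frac{\log(1/u)}\lambda=\frac{2\ell}{\ell-1}\cdot\frac{(z-y)\log z}{\log(z/y)}\le4z.$$
Indeed, if $y\le1$, then $\log z\le\log(z/y)$. If $y>1$, then $\log z\le L/\ell<1$ and $z-y\le z\log(z/y)$. Proposition 2.2 now gives (3.17).

Since $y\log K\le(\log K)^{1-1/\ell}$, Proposition 3.10 and (3.17) imply
$$\tilde Q_{W_\nu^\varsigma}(u)\le s_n\sqrt{2\log(1/u)}+5z+\Big(\frac32+\frac3{\ell-1}\Big)L^{1-1/\ell}+C\big(\Pi+(\log K)^{1-1/\ell}\big).$$
By the weighted arithmetic–geometric mean inequality,
$$\sup_{s>0}s^{1-1/\ell}e^{-s/\ell}=e^{-1}(\ell-1)^{1-1/\ell}e^{1/\ell}\le\frac{(\ell-1)^2+e}{e\ell}\le\frac\ell e.$$
Hence $L^{1-1/\ell}\le(\log K)^{1-1/\ell}+\ell z/e$. The total coefficient of $z$ is then at most $5+6/e+3\ell/(2e)\le7+2\ell/3$.

In view of (3.15), it remains to bound $\mathbb EW_k^+$. It is zero if $K=1$. If $K\ge2$, (3.16) with $y=(\log K)^{-1/\ell}$ bounds it by $C(\Pi+(\log K)^{1-1/\ell})$. ∎

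*Proof of Proposition 3.5.* Let
$$\Delta:=\lfloor n/N^3\rfloor,\qquad t_p:=n-(p-1)\Delta,\qquad c_p:=H/\sqrt{nt_p}.$$
Then $\Delta\ge n/(2N^3)$, $n-t_p\le n/N^2$ and $c_p\le2H/n$. Add an independent coordinate $v$, uniform on $\{1,\dots,R\}$, and let $\mathcal F$ consist of the functions
$$(x,v)\mapsto g_p(x)+c_p\big(\mathbf 1_I(v)-|I|/R\big),\qquad p\le N,\quad I\subset\{1,\dots,R\},\quad|I|\le t_p.$$
Let $N_v(k)$ be the number of occurrences of $v$ among the first $k$ observations. The quantity $|\sum_{v\in I}(N_v(k)-k/R)|$ is at most $k$. It is also at most $\sqrt n\,(\sum_v(N_v(k)-k/R)^2)^{1/2}$, whose mean does not exceed $\sqrt{nk}$. This proves (3.2).

If the first $n$ values of the new coordinate are distinct, then for $k\le n$,
$$\max_{|I|\le t_p}\sum_{v\in I}\big(N_v(k)-k/R\big)=\min(k,t_p)(1-k/R).$$
This event has probability tending to $1$ as $R\to\infty$. We may therefore fix $R$ such that $\mathbb E|Z_k-\hat Z_k|\le\sigma_0\sqrt n/N^2$ for all $k\le n$, where
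$$\hat Z_k:=\max_p\big(S_k(g_p)+c_p\min(k,t_p)\big).$$

Put $a_p:=c_pt_p\ge H\sqrt3/2$. For $q\ne p$,
$$a_p-c_q\min(t_p,t_q)=a_p\bigg(1-\sqrt{\frac{\min(t_p,t_q)}{\max(t_p,t_q)}}\bigg)\ge\frac{a_p\Delta}{2n}\ge N^3\sigma_0\sqrt n.$$
Consequently,
$$0\le\hat Z_{t_p}-a_p-S_{t_p}(g_p)\le\sum_{q\ne p}\big(S_{t_p}(g_q-g_p)-N^3\sigma_0\sqrt n\big)_+.$$
Since $(x-a)_+\le x^2/(4a)$, the right-hand side has mean at most $\sigma_0\sqrt n/N^2$. So $\zeta_p:=Z_{t_p}-a_p-S_{t_p}(g_p)$ satisfies $\mathbb E|\zeta_p|\le2\sigma_0\sqrt n/N^2$. As $Z_{t_p}-m_{t_p}-S_{t_p}(g_p)=\zeta_p-\mathbb E\zeta_p$, we obtain
$$\mathbb E\max_p|Z_{t_p}-m_{t_p}-S_{t_p}(g_p)|\le4\sigma_0\sqrt n/N.$$
Finally, $\mathbb E\max_p|S_n(g_p)-S_{t_p}(g_p)|\le(\sum_p(n-t_p)\sigma_0^2)^{1/2}\le\sigma_0\sqrt{n/N}$, whence (3.1). ∎

*Proof of Corollary 3.6.* Choose $g_1,\dots,g_N\in\mathcal G$, with repetitions allowed, such that $\mathbb E\max_pG(g_p)\ge\omega_N(\mathcal G)-\sigma$. Apply Proposition 3.5 with $\sigma_0=\sigma$ and $H=6K\sigma\sqrt n$. By the central limit theorem and uniform integrability, $n^{-1/2}\mathbb E\max_p\varsigma S_n(g_p)$ tends to $\mathbb E\max_pG(g_p)$. Together with (3.1), this gives the second inequality.

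By (3.2), $E_k\le\sigma\sqrt{N/k}+2H/n$, so $D_{1,n}/K\le13\sigma\sqrt n$. For large $n$, $\Phi+1$ is an envelope of $\mathcal F_n$, and Notation 2.3 shows that $V_n=o(n)$. Lastly, $\omega_K(\mathcal F_n)\le\omega_N(\mathcal G)+(2H/n)\sqrt{2\log K}$. The first inequality follows. ∎

## 4 Application to almost sure bounds and power-type tails

Let $m_n^*:=\mathbb E\sup_f|S_n(\bar f)|$. This sequence is nondecreasing and subadditive. Under (1.1), the Glivenko–Cantelli property amounts to $m_n^*=o(n)$.

**Theorem 4.1.** *(i) Assume (1.1) and $m_n^*=o(n)$. For every $\eta>0$, almost surely, for all large $n$,*
$$|Z_n-m_n|\le(\sigma+\eta)\sqrt{2n\log\log n}+\eta\sqrt{n\log(e+m_n^*/\sqrt n)}.$$
*In particular, $Z_n-m_n=o(\sqrt{n\log n})$ a.s. If $m_n^*=O(\sqrt n(\log n)^\gamma)$ for some $\gamma>0$, then*
$$\limsup_n\frac{|Z_n-m_n|}{\sqrt{2n\log\log n}}\le\sigma\quad\text{a.s.} \tag{4.1}$$

*(ii) For every positive sequence $\eta_n\to0$, there are a law $P$ and a countable, centered, uniformly bounded class with $m_n^*=o(n)$ such that $\limsup_n|Z_n-m_n|/(\eta_n\sqrt{n\log n})=\infty$ a.s.*

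**Theorem 4.2.** *Let $\ell>2$ and $1/2<\alpha<1$, and let $\beta$ be given by (1.2).*

*(i) If $\Lambda_\ell^+(\Phi_1)<\infty$ and $m_n^*=O(n^\alpha)$, then $\Pi_{1,n}(n)=O(\sqrt n(\log n)^\beta)$, and*
$$Z_n-m_n=O\big(\sqrt n(\log n)^\beta\big)\quad\text{a.s.}$$

*(ii) There are a law $P$ and a countable centered class satisfying these assumptions such that, for both signs,*
$$\limsup_n\frac{\varsigma(Z_n-m_n)}{\sqrt n(\log n)^\beta}>0\quad\text{a.s.}$$

**Remark 4.3.** The law of the iterated logarithm of Ledoux and Talagrand [7] concerns the uncentered norm, and requires $m_n^*=O(\sqrt{n\log\log n})$. Einmahl and Li [5] allow larger normalizations, which still have to dominate $m_n^*$. In (4.1), the mean may be of larger order than the normalization. A class with one element shows that the constant $\sigma$ cannot be lowered.

In the proofs, $c$ denotes positive constants which may depend on the class, on $\alpha$ and on $\ell$. We first convert bounds on $m_k^*$ into entropy bounds, by the classical combination of symmetrization and minoration.

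**Lemma 4.4.** *Let $f_1,\dots,f_N\in\mathcal F$, $N\ge2$, be at mutual distances at least $\delta>0$. Let $y$ satisfy $P[\Phi^2\mathbf 1_{\Phi>y}]\le\delta^2/16$. Then $\delta\le4y$ and*
$$y\log N\le C\,m_k^*\qquad\text{for }k:=\lceil256\,y^2\delta^{-2}\log N\rceil.$$

*Proof.* The functions $g_p:=\bar f_p\mathbf 1_{\Phi\le y}$ are bounded by $y$ and are $\delta/2$-separated in $\mathbb L^2(P)$. Hence $\delta\le4y$. By Chernoff's lower tail bound, for $p\ne q$,
$$\mathbb P\big(S_k((g_p-g_q)^2)<k\delta^2/8\big)\le\exp\big(-k\delta^2/(128y^2)\big)\le N^{-2}.$$
So, with probability at least $1/2$, Theorem 2.5(3) applies to the vectors $(g_p(X_i))_{i\le k}$ with $a^2=32y^2\log N$. The conditional expectation of the Bernoulli maximum is always nonnegative. Using Jensen's inequality and then symmetrization, we get
$$y\log N\le C\,\mathbb E\max_p\sum_{i\le k}\varepsilon_ig_p(X_i)\le C\,\mathbb E\max_p\sum_{i\le k}\varepsilon_i\bar f_p(X_i)\le2C\,m_k^*.\qquad∎$$

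*Proof of Theorem 4.1(i).* As $m_k^*=o(k)$, Lemma 4.4 shows that $\mathcal F$ has a finite $\delta$-net for every $\delta>0$. If $N(\delta)$ is its cardinality, then $\omega_K\le\sigma\sqrt{2\log N(\delta)}+\delta\sqrt{2\log K}$. Hence $\omega_K=o(\sqrt{\log K})$. We also have $V_n=o(n)$ and $D_{1,n}\le m_n^*\log n$.

Fix $a\in\,]1,2[$ and $\epsilon>0$. Along $n=n_r:=\lfloor a^r\rfloor$, apply Theorem 3.1 with $j=1$ and
$$K:=\big\lceil(e+m_n^*/\sqrt n)\log n\big\rceil,\qquad u:=(\log n)^{-a},\qquad y:=\epsilon\sqrt{n/\log K}.$$
Then $\Pi=o(\sqrt{n\log K})$, $\log(1/u)\le2\log K$ and $y\to\infty$. By the strong law of large numbers,
$$J_n(y)\le y^{-1}\sum_{i\le n}\Phi_i^2\mathbf 1_{\Phi_i>y}=o(n/y)=o(\sqrt{n\log K})\quad\text{a.s.},$$
and the same estimate holds for $\mathbb EJ_n(y)$. The values of $u$ are summable in $r$. So, almost surely, for large $r$,
$$\max_{k\le n}|Z_k-m_k|\le(\sigma+\epsilon)\sqrt{2an\log\log n}+C\epsilon\sqrt{n\log K}.$$
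For $n_{r-1}<k\le n_r$ and large $r$, we have $n\le(a+o(1))k$ and $m_n^*\le2m_k^*$. Thus $\log K\le\log(e+m_k^*/\sqrt k)+\log\log k+C$. It remains to take $a$ close to $1$ and $\epsilon$ small. ∎

*Proof of Theorem 4.2(i).* Since $P[\Phi^2\mathbf 1_{\Phi>y}]\le cy^{2-\ell}$, Lemma 4.4 applies with $y=c\delta^{-2/(\ell-2)}$. It gives $(\log N)^{1-\alpha}\le cy^{2\alpha-1}\delta^{-2\alpha}$, that is,
$$\log N\le c\,\delta^{-\kappa},\qquad\kappa:=\frac{2(\alpha\ell-1)}{(1-\alpha)(\ell-2)}.$$
One checks that $\beta=1/2-1/\kappa$, so $\kappa>2$. By Dudley's entropy bound,
$$\omega_K\le c\int_0^\infty\min\big(\sqrt{\log K},\delta^{-\kappa/2}\big)\,d\delta\le c(\log K)^\beta.$$
Next, $w_k\le\inf_t(2tE_k+ct^{2-\ell})\le cE_k^{(\ell-2)/(\ell-1)}$. Hence $V_n=O(n^{1-\epsilon})$ for some $\epsilon>0$. Since $D_{1,n}\le nP\Phi$, the bound on $\Pi_{1,n}(n)$ follows. For the almost sure bound, use Theorem 3.2(b) with $j=1$, $K=n=2^r$ and $u=r^{-2}$, and the Borel–Cantelli lemma. ∎

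*Proof of Theorem 4.2(ii).* We build one finite class for each large $n$, and then add a lacunary sequence of these classes.

**One scale.** Set
$$y:=(\log n)^{\frac{1-\alpha}{\alpha\ell-1}},\quad\pi:=y^{-\ell},\quad\sigma_0:=y\sqrt\pi=(\log n)^{\beta-1/2},\quad N:=\lfloor n^{(2\alpha-1)/13}\rfloor,\quad H:=n^\alpha.$$
An observation consists of a Bernoulli variable $\xi$ with mean $\pi$ and of symmetric signs $\varepsilon_1,\dots,\varepsilon_N$, all independent. For large $n$, Proposition 3.5 applies to $g_p:=y\xi\varepsilon_p$. It gives a class $\mathcal F^{(n)}$ with envelope $y\xi+2n^{\alpha-1}$. We mark by a superscript $(n)$ the quantities attached to this class.

Given the Bernoulli variables, the $S_n(g_p)/y$ are independent sums of signs, whose common length is equivalent to $n\pi$ in probability. Since $\log N=o(n\pi)$, Cramér's moderate deviation theorem (see [11]) shows that each $\varsigma S_n(g_p)$ exceeds $\sigma_0\sqrt{n\log N}$ with conditional probability $N^{-1/2+o(1)}$. So at least one of them does, with probability tending to $1$. By (3.1), for some $c_0>0$,
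$$\mathbb P\Big(\max_{n/2\le k\le n}\varsigma(Z_k^{(n)}-m_k^{(n)})\ge c_0\,\sigma_0\sqrt{n\log n}\Big)\longrightarrow1. \tag{4.2}$$

Conditioning on the Bernoulli variables also gives
$$\mathbb E\max_p|S_k(g_p)|\le\min\big(ky\pi,\ y\sqrt{2\pi k\log n}\big)\le k^\alpha y\pi^\alpha(2\log n)^{1-\alpha}\le2k^\alpha,$$
where we used $\min(a,b)\le a^{2\alpha-1}b^{2-2\alpha}$. The last term of (3.2) is at most $2k^\alpha$ as well. Thus $\phi_n(k):=k^{-\alpha}m_k^{*(n)}\le4$ for all $k$. For fixed $n$, $\phi_n(k)\to0$ as $k\to\infty$, because the class is finite and bounded. For fixed $k$, $\phi_n(k)\to0$ as $n\to\infty$, because $y\pi+2n^{\alpha-1}\to0$.

**Superposition.** Choose inductively increasing sequences $(n_r)_{r\ge1}$ and $(k_r)_{r\ge0}$, with $k_0=0$, such that:

- $\phi_{n_r}(k)\le2^{-r}$ for $k\notin\,]k_{r-1},k_r]$;
- $n_r^{\alpha-1}\le2^{-r}$;
- the corresponding values of $y$ satisfy $y_{r+1}\ge2y_r$.

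On the product of the sample spaces, let $\Phi:=\sum_r(y_r\xi_r+2n_r^{\alpha-1})$. It has a weak moment of order $\ell$, since
$$\mathbb P\Big(\sum_ry_r\xi_r>t\Big)\le\sum_{r:\,y_r>t/2}y_r^{-\ell}\le2(t/2)^{-\ell}.$$
Discard the null set where $\Phi=\infty$. Let $\mathcal F$ be the class of the sums $\sum_rf_r$, where $f_r\in\mathcal F^{(n_r)}$ acts on the $r$th coordinate and is a prescribed element for all but finitely many $r$. This class is countable and centered, with envelope $\Phi$. Moreover, $Z_k=\sum_rZ_k^{(n_r)}$ and $m_k^*\le5k^\alpha$.

Let $\nu_r$ be the first time at which the maximum in (4.2) is attained for $n=n_r$. It is independent of the process $(Z_k-Z_k^{(n_r)})_k$. By the Efron–Stein inequality, this process has variance at most $2n_rP\Phi^2$ at each $k\le n_r$. Its centered value at $\nu_r$ is therefore $O(\sqrt{n_r})$ in probability. As $\sigma_0\sqrt{\log n_r}\to\infty$, we get
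$$\mathbb P\Big(\max_{n_r/2\le k\le n_r}\varsigma(Z_k-m_k)\ge\tfrac12c_0\,\sigma_0\sqrt{n_r\log n_r}\Big)\longrightarrow1. \tag{4.3}$$
Almost surely, these events occur for infinitely many $r$. Since $\sigma_0\sqrt{\log n_r}=(\log n_r)^\beta$, the proof is complete. ∎

*Proof of Theorem 4.1(ii).* Repeat the construction with $\alpha=3/4$, taking now $\pi=1$ and $y=\sigma_0=2^{-r}$ at the $r$th scale. Choose $n_r$ so large that $\log n_r\ge8^r$ and $\eta_k\le4^{-r}$ for $k\ge n_r/2$. The envelope $\sum_r(2^{-r}+2n_r^{-1/4})$ is a finite constant, and $m_k^*/k\le\sum_rm_k^{*(n_r)}/k\to0$ by dominated convergence. The proofs of (4.2) and (4.3) are unchanged. On the $r$th event in (4.3), $|Z_k-m_k|/(\eta_k\sqrt{k\log k})\ge c_02^{r-1}$ for some $k\ge n_r/2$. ∎
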